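\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ipq}{\mathbf{I}_{p,q}}
\newcommand{\opq}{\mathbb{O}(p,q)}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
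\newcommand{\xhat}{\hat{\mathbf{X}}}
\newcommand{\yhat}{\hat{\mathbf{Y}}}

\title{Lower bounds on the type I error of two-sample permutation tests\\ for random graphs with negative eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two low-rank networks can be compared by embedding them spectrally, aligning the embeddings with a block-orthogonal matrix, and running a kernel permutation test. We show that negative eigenvalues can destroy the level of this procedure. We assume comparable numbers of vertices, known sparsity factors, expected degrees growing faster than $\sqrt n$, and a fixed smooth radial kernel such as the Gaussian. We derive the null limit of the optimally aligned statistic. For every indefinite signature we then construct stochastic blockmodels whose type I error is arbitrarily close to one, however the alignment is chosen. In signature $(1,1)$ we prove that changing the normalization of the embedding is no cure: every stochastically bounded normalization has worst-case type I error asymptotically at least $1/2$. In contrast, aligning over the whole indefinite orthogonal group gives a consistent test that is asymptotically valid, uniformly over compact nondegenerate classes.
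\end{abstract}

\section{Introduction}

Networks that we wish to compare, such as the connectomes of two animals, often share no vertices. A natural approach is to turn each network into a point cloud and apply a Euclidean two-sample test, such as the maximum mean discrepancy test of \citet{gretton}. \citet{tang} developed this approach for random dot product graphs, whose edge probability matrices are positive semidefinite. \citet{atp} extended it to general low-rank graphs.

With negative eigenvalues, latent positions are identified only up to the noncompact group $\opq$. A central finding of \citet{atp} is that this group can be avoided: for consistency it is enough to align the two spectral embeddings with an element of the compact subgroup of block-orthogonal matrices. They calibrate the aligned statistic by permuting the embedded points, suggest from simulations that the test is somewhat conservative, and leave its limiting distribution open.

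We ask whether their consistency guarantee can be strengthened to control of the type I error. We work with a smooth radial kernel, known sparsity factors, comparable sizes, and expected degrees $\gg\sqrt n$ (Assumptions \ref{as:kernel} and \ref{as:size}), and prove the following.
\begin{itemize}
\item We find the null limit of the statistic under the best block-orthogonal alignment (Theorem \ref{thm:limit}). Negative eigenvalues contribute a term that is absent from the permutation distribution.
\item For every signature with $p,q\ge1$ and every $\eps>0$, there is a fixed blockmodel on which the test rejects a true null with asymptotic probability at least $1-\eps$, for every block-orthogonal alignment (Theorem \ref{thm:one}). The graphs may be dense and of equal size.
\item In signature $(1,1)$, let each embedding first be multiplied by an arbitrary, stochastically bounded, indefinite orthogonal matrix computed from its own graph. The worst-case type I error over blockmodels with at most three blocks is still asymptotically at least $1/2$ (Theorem \ref{thm:half}). This is our main lower bound.
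\item Minimizing the discrepancy over all of $\opq$ restores the asymptotic level, uniformly over compact nondegenerate classes, and preserves consistency (Theorem \ref{thm:repair}). These classes include the ones used for both lower bounds.
\end{itemize}

The closest earlier work on validity is \citet{alyakin}, who show that unequal numbers of vertices can inflate the type I error because the two embeddings have unequal noise. The failure studied here has a different cause, and it occurs even without edge noise. Section \ref{sec:previous} gives further comparisons.

Section \ref{sec:prelim} defines the model and the test, and Section \ref{sec:main} states the results. Section \ref{sec:example} evaluates the type I error in an example, and Section \ref{sec:discussion} lists what remains open. The proofs are in Appendix \ref{sec:proofs}.

\medskip\noindent\textbf{Notation:}
We write $d=p+q$, $\ipq=\mathrm{diag}(\mathbf I_p,-\mathbf I_q)$ and $\opq=\{\Q:\Q\ipq\Q^\top=\ipq\}$. The block-orthogonal group is $\K=\opq\cap\mathbb O(d)=\mathbb O(p)\times\mathbb O(q)$, and ``block diagonal'' always refers to this splitting. If $X\sim F$, then $F\circ\Q$ is the law of $\Q^\top X$ and $\Delta_F=\E XX^\top$. The symbol $\|\cdot\|$ denotes the Euclidean, spectral or Hilbert space norm, and $\Rightarrow$ denotes weak convergence. The signature $(p,q)$ and the nominal level $a\in(0,1)$ are fixed. The variable $Z$ is standard normal.

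\section{Preliminaries}\label{sec:prelim}

\begin{definition}[\citealp{rubin}]
A compactly supported distribution $F$ on $\R^d$ is \emph{admissible} if $x^\top\ipq y\in[0,1]$ for all $x,y$ in its support. We also require $\Delta_F$ to be nonsingular, so that the rank is exactly $d$. To generate $(\A,\X)\sim\mathrm{GRDPG}(F,n,\alpha_n)$, draw the rows $X_1,\dots,X_n$ of $\X$ independently from $F$. Then join each pair $i<j$ independently with probability $\alpha_nX_i^\top\ipq X_j$.
\end{definition}

A finitely supported $F$ is a stochastic blockmodel with one block per atom. We observe independent graphs from $\mathrm{GRDPG}(F_X,n,\alpha_n)$ and $\mathrm{GRDPG}(F_Y,m,\beta_m)$, with latent positions $\X$ and $\Y$. The null hypothesis $F_X\simeq F_Y$ says that $F_X=F_Y\circ\Q$ for some $\Q\in\opq$. Equivalent distributions generate the same random graph, so under the null we take $F_X=F_Y=F$ and write $\p_F$.

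Call $F$ \emph{canonical} if $\Delta_F=\mathrm{diag}(\delta_1,\dots,\delta_d)$. Every admissible $F$ is equivalent to a canonical one. Indeed, write $\Delta_F^{1/2}\ipq\Delta_F^{1/2}=\mathbf V\Lambda\mathbf V^\top$ with the positive eigenvalues first, and take $\Q=\Delta_F^{-1/2}\mathbf V|\Lambda|^{1/2}$.

\begin{definition}
A \emph{regular class} is a weakly compact set of admissible distributions that are supported in a common ball, none of which is a point mass.
\end{definition}

\begin{definition}
Let $\Lambda_{\A}$ hold the $d$ eigenvalues of $\A$ of largest modulus, positive ones first, and let $\U_{\A}$ hold corresponding orthonormal eigenvectors. The \emph{scaled adjacency spectral embedding} of the first graph is $\xhat=\alpha_n^{-1/2}\U_{\A}|\Lambda_{\A}|^{1/2}$. That of the second graph is denoted $\yhat$.
\end{definition}

\subsection{The Kernel Permutation Test}

\begin{assumption}\label{as:kernel}
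The kernel is $\kappa(x,y)=k(x-y)=\int\cos(\omega^\top(x-y))\varphi(\omega)\,d\omega$, where $\varphi$ is a positive, rotation invariant probability density on $\R^d$ with a finite fourth moment.
\end{assumption}

This covers the Gaussian kernel of any bandwidth. Let $\mathcal H$ be the complex-valued functions in $L^2(\varphi)$, regarded as a real Hilbert space. The feature map $\Phi(x)(\omega)=e^{i\omega^\top x}$ has norm one, has bounded first and second derivatives, and satisfies $\langle\Phi(x),\Phi(y)\rangle=\kappa(x,y)$. Put
\[
\mu[F]=\E\Phi(X),\qquad v[F]=\E\|\Phi(X)-\mu[F]\|^2=1-\|\mu[F]\|^2 .
\]
A matrix in place of $F$ stands for the empirical distribution of its rows. For $\Z\in\R^{n\times d}$ and $\Z'\in\R^{m\times d}$, define
\begin{equation}\label{eq:UV}
V(\Z,\Z')=\|\mu[\Z]-\mu[\Z']\|^2,\qquad
U(\Z,\Z')=V(\Z,\Z')-\frac{v[\Z]}{n-1}-\frac{v[\Z']}{m-1}.
\end{equation}
Expanding the squares shows that $U$ is the unbiased statistic used by \citet{gretton} and \citet{atp}.

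Let $N=nm/(n+m)$. Let $\hat c$ be the $(1-a)$-quantile of $NU$ when the pooled rows are split uniformly at random into groups of sizes $n$ and $m$. The permutation test is
\[
\psi(\Z,\Z')=\mathbf 1\{NU(\Z,\Z')>\hat c\}.
\]
It is unchanged if both samples are multiplied by the same orthogonal matrix. With known sparsity factors, Algorithm 2 of \citet{atp} is a Monte Carlo version of $\psi(\xhat\hat\W,\yhat)$, where $\hat\W\in\K$ is found by optimal transport.

\section{The Level of the Test}\label{sec:main}

\begin{assumption}\label{as:size}
The factors $\alpha_n,\beta_m\in(0,1]$ are known, $m/(n+m)\to\rho\in(0,1)$, and $\min(n\alpha_n,m\beta_m)/\sqrt n\to\infty$.
\end{assumption}

This contains the regime in which \citet[Corollary 3.3]{atp} obtain the scaling $n+m$. An \emph{alignment} is any random element $\hat\W$ of $\K$. It may depend on both graphs, and even on the latent positions.

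Fix a canonical $F$. Orthogonal matrices act isometrically and continuously on $\mathcal H$ by $(h\cdot\W)(\omega)=h(\W\omega)$, and $\mu[F]\cdot\W=\mu[F\circ\W]$. For a $d\times d$ matrix $\B$ let $D(\B)=\E[\nabla\Phi(X)\B^\top X]$, the derivative of $\mu[F\circ e^{t\B}]$ at $t=0$. Define
\begin{gather}
\mathcal S=\{\W\in\K:F\circ\W=F\},\qquad
\mathcal T=\{D(\B):\B\text{ block diagonal and antisymmetric}\},\nonumber\\
\chi(x)=\Phi(x)-\mu[F]-\sum_{i\le p<j}\frac{x_ix_j}{\delta_i+\delta_j}\int\big(y_j\,\partial_i\Phi(y)+y_i\,\partial_j\Phi(y)\big)\,F(dy).\label{eq:chi}
\end{gather}
Let $G,G'$ be independent centered Gaussian elements of $\mathcal H$ with the covariance of $\chi(X)$. Let $G_0$ be a centered Gaussian element with the covariance of $\Phi(X)$, and let $c_F$ be the $(1-a)$-quantile of $\|G_0\|^2$.

\begin{theorem}\label{thm:limit}
Suppose Assumptions \ref{as:kernel} and \ref{as:size} hold, and let $F$ be admissible, canonical and not a point mass. Under $\p_F$,
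\[
N\min_{\W\in\K}U(\xhat\W,\yhat)\ \Rightarrow\ L-v[F],\qquad
L=\min_{\W\in\mathcal S}\mathrm{dist}\big(\sqrt\rho\,G\cdot\W-\sqrt{1-\rho}\,G',\ \mathcal T\big)^2 .
\]
Every alignment satisfies $\liminf\p_F(\psi(\xhat\hat\W,\yhat)=1)\ge\p(L>c_F)$. A minimizing alignment also satisfies $\limsup\p_F(\psi(\xhat\hat\W,\yhat)=1)\le\p(L\ge c_F)$.
\end{theorem}

When $q=0$ the sum in \eqref{eq:chi} is empty and $L$ is stochastically at most $\|G_0\|^2$. The test with a minimizing alignment is then asymptotically valid. A single negative eigenvalue changes this.

\begin{theorem}\label{thm:one}
Suppose Assumptions \ref{as:kernel} and \ref{as:size} hold, $p,q\ge1$, and $\eps>0$. There is a stochastic blockmodel $F$ of signature $(p,q)$ such that every alignment satisfies
\[
\liminf_{n\to\infty}\p_F\big(\psi(\xhat\hat\W,\yhat)=1\big)\ge1-\eps .
\]
It can be chosen so that all connection probabilities lie in $(0,1)$ and $\Delta_F\ipq$ has distinct eigenvalues.
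\end{theorem}

The spectral embedding is only one way to factor the estimated probability matrix as $\Z\ipq\Z^\top$. The others are $\Z=\xhat\Q$ with $\Q\in\opq$. One might hope that a better choice among them, perhaps a robust or a rounded one, would restore the level.

\begin{definition}
A \emph{normalization} assigns to a graph a matrix $\hat\Q\in\opq$. It may depend on the size, the sparsity factor, the kernel and the level, and it may use independent randomness for each graph. It is \emph{tight} if $\|\hat\Q\|=O_\p(1)$ under each fixed admissible distribution.
\end{definition}

No continuity is required, and the bound on $\|\hat\Q\|$ need not be uniform in the distribution. Tightness only keeps the embedded points from escaping to infinity.

\begin{theorem}\label{thm:half}
Suppose Assumptions \ref{as:kernel} and \ref{as:size} hold and $(p,q)=(1,1)$. Let $\hat\Q,\hat\Q'$ be tight normalizations of the two graphs, and let $\eps>0$. There is a regular class $\mathcal F$ of blockmodels with at most three blocks such that every alignment satisfies
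\[
\liminf_{n\to\infty}\ \sup_{F\in\mathcal F}\ \p_F\big(\psi(\xhat\hat\Q\hat\W,\yhat\hat\Q')=1\big)\ge\frac12-\eps .
\]
\end{theorem}

Neither lower bound improves when the nominal level $a$ is lowered.

\subsection{Interpretation}

Apart from edge noise, the spectral embedding applies to $\X$ the element of $\opq$ that diagonalizes the sample second moment matrix. This element fluctuates at scale $n^{-1/2}$, which is the scale that the test examines. An alignment can undo its block-orthogonal part. What remains is a hyperbolic rotation that moves all rows of one graph together, and permuting rows does not reproduce it. This is the sum in \eqref{eq:chi}. Since it tends to zero, it has no effect on consistency, and our results do not contradict the consistency theorems of \citet{atp}.

Theorem \ref{thm:half} rests on a global obstruction. Suppose the test accepts with probability above $1/2$ throughout a path of blockmodels. Then the normalization has a typical value at each point of the path, and this value can move the embedded blocks only at a limited speed. By changing block proportions alone, however, we can travel from a model to its image under an arbitrarily large hyperbolic rotation. The two models generate the same graphs, so the normalization must undo that rotation along the way. We choose a path on which the speed limit does not allow it.

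\subsection{Aligning over $\opq$}

\begin{theorem}\label{thm:repair}
Suppose Assumptions \ref{as:kernel} and \ref{as:size} hold. Let $\Q_*\in\opq$ be a measurable choice with
$V(\xhat\Q_*,\yhat)\le\inf_{\Q\in\opq}V(\xhat\Q,\yhat)+n^{-2}$.
For every regular class $\mathcal F$,
\[
\limsup_{n\to\infty}\ \sup_{F\in\mathcal F}\ \p_F\big(\psi(\xhat\Q_*,\yhat)=1\big)\le a .
\]
For fixed admissible $F_X\not\simeq F_Y$, the rejection probability tends to one.
\end{theorem}

The matrix $\Q_*$ is computed from both graphs. In signature $(1,1)$, Theorem \ref{thm:half} shows that no tight graph-by-graph choice, followed by a block-orthogonal alignment, has the same guarantee.

\subsection{Relation to Previous Results}\label{sec:previous}

\citet{twosources} show that the indefinite transformation made by the spectral embedding converges, up to a block-orthogonal factor. \citet{atp} bound its rate, and anticipate that the limit law of the statistic will involve its fluctuations. Theorem \ref{thm:limit} determines that law for the optimal alignment. We know of no earlier lower bound on the type I error caused by these fluctuations. The correction of \citet{alyakin} equalizes the noise in two embeddings of different sizes. It adds no noise when $n=m$, a case that our lower bounds cover.

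Other tests avoid permuting embedded points, and our lower bounds do not apply to them. \citet{nguen} obtain a chi-squared limit for comparing the connectivity matrices of blockmodels. \citet{dan} obtains an exact test of a common graphon by permuting disjoint induced subgraphs.

Two of our ideas have precedents elsewhere. That estimated parameters alter the null law of a statistic is classical \citep{durbin,dewet}, and \eqref{eq:chi} is a correction of that kind. Following a majority outcome through a chain of nearly indistinguishable distributions is familiar from lower bounds for replicable algorithms \citep{chase,dixon}. Here the outcome is allowed to drift, so the work lies in bounding the drift. Finally, \citet{dym} give topological obstructions to continuous canonical forms. Our obstruction is quantitative, since the spectral normalization is continuous modulo $\K$.

\section{A Numerical Example}\label{sec:example}

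Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For $p,q\ge1$ put $\mathbf e_\pm=(\mathbf e_1\pm\mathbf e_d)/\sqrt2$, and let $\partial_\pm$ be the derivatives in these directions. The two vectors are orthonormal, with $\mathbf e_\pm^\top\ipq\mathbf e_\pm=0$ and $\mathbf e_+^\top\ipq\mathbf e_-=1$.

Take $d=2$, and consider the bipartite model with block proportions $t<1/2$ and $1-t$ and connection probability $b$. Its canonical form has mass $t$ at $z_1=\xi\mathbf e_+$ and mass $1-t$ at $z_2=\zeta\mathbf e_-$, where
\begin{equation}\label{eq:atoms}
\xi=\sqrt b\,\Big(\frac{1-t}{t}\Big)^{1/4},\qquad \zeta=\sqrt b\,\Big(\frac{t}{1-t}\Big)^{1/4}.
\end{equation}
The product $x_1x_d$ equals $\xi^2/2$ at $z_1$ and $-\zeta^2/2$ at $z_2$, and $\delta_1+\delta_d=2t\xi^2$. The integral in \eqref{eq:chi} is $t\xi\,\partial_+\Phi(z_1)-(1-t)\zeta\,\partial_-\Phi(z_2)$. Hence
\begin{equation}\label{eq:diff}
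\chi(z_1)-\chi(z_2)=\Phi(z_1)-\Phi(z_2)-\frac{\xi}{4(1-t)}\partial_+\Phi(z_1)+\frac{\zeta}{4t}\partial_-\Phi(z_2).
\end{equation}

Here $\mathcal S=\{\mathbf I\}$ and $\mathcal T=\{0\}$, and both $L$ and $\|G_0\|^2$ are multiples of a $\chi^2_1$ variable. By Theorem \ref{thm:limit}, the type I error of the best alignment converges to $\p(R|Z|>z_{a/2})$, where $z_{a/2}$ is the upper normal quantile and $R=\|\chi(z_1)-\chi(z_2)\|/\|\Phi(z_1)-\Phi(z_2)\|$. For $\kappa(x,y)=\exp(-\|x-y\|^2/\sigma^2)$, expanding \eqref{eq:diff} gives
\[
R^2=1+\frac{u/(8t(1-t))-(2u+u^2/2)e^{-u}}{2(1-e^{-u})},\qquad u=\frac{b}{\sigma^2\sqrt{t(1-t)}} .
\]
The table evaluates the limiting type I error from this formula for $b=1/2$ and nominal level $0.05$.
\begin{center}
\begin{tabular}{c|ccccc}
$t$&0.4&0.25&0.1&0.05&0.01\\\hline
$\sigma=1$&0.02&0.04&0.15&0.32&0.73\\
$\sigma=1/2$&0.16&0.21&0.41&0.59&0.86
\end{tabular}
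\end{center}
With the wider kernel and nearly equal blocks, the test is conservative. Moderate imbalance already makes it reject far too often.

\section{Discussion}\label{sec:discussion}

Block-orthogonal alignment suffices for consistency, but in the presence of negative eigenvalues it does not suffice for a valid permutation test. Aligning over $\opq$ does.

Several questions remain. Theorem \ref{thm:half} is proved only in signature $(1,1)$, its least favorable model may depend on $n$, and we do not know whether the constant $1/2$ can be raised. The exact limit in Theorem \ref{thm:limit} is for the alignment that minimizes the statistic. For the optimal transport alignment we obtain only the lower bounds. Theorem \ref{thm:repair} assumes that a nonconvex problem has been solved to near-optimality, and we give no algorithmic guarantee for it. Finally, we have not treated estimated sparsity factors or degrees of order $\sqrt n$ and below.

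\appendix
\section{Proofs of Main Results}\label{sec:proofs}

We first state five lemmas, which are proved in Section \ref{sec:aux}. Assumptions \ref{as:kernel} and \ref{as:size} hold throughout. The first two lemmas also apply to the second graph, whose quantities carry primes. The first is a variant of the expansions in \citet{rubin} and \citet{atp}.

\begin{lemma}\label{lem:noise}
Let $(\A,\X)\sim\mathrm{GRDPG}(F_n,n,\alpha_n)$ with $F_n$ in a regular class. Then $\xhat=(\X+\bE)\Q_0$, where $\Q_0\in\opq$ is a function of $(\A,\X)$ that does not involve $F_n$, and $\|\Q_0\|=O_\p(1)$. With probability tending to one, $\Q_0^\top\X^\top\X\Q_0$ is block diagonal. For every bounded measurable $g$ with values in $\R$ or $\mathcal H$, and every $l\le d$,
\[
\frac1n\|\bE\|_F^2=o_\p(n^{-1/2}),\qquad \frac1n\sum_ig(X_i)\bE_{il}=o_\p(n^{-1/2}).
\]
\end{lemma}

\begin{lemma}\label{lem:frame}
Let $F$ be canonical.
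\begin{enumerate}
\item[(a)] For symmetric $\bS$ near $\Delta_F$ there is a smooth map $\bS\mapsto\B(\bS)$, with symmetric values and vanishing on block diagonal $\bS$, such that $e^{\B(\bS)}\in\opq$ and $e^{\B(\bS)}\bS e^{\B(\bS)}$ is block diagonal.
\item[(b)] In Lemma \ref{lem:noise}, suppose $F_n\Rightarrow F$ and each $\Delta_{F_n}$ is block diagonal. Then, with probability tending to one, $\Q_0=e^{\B_n}\W_n$ with $\W_n\in\K$ and $\B_n=O_\p(n^{-1/2})$. Every random $\B=O_\p(n^{-1/2})$ satisfies
\begin{equation}\label{eq:expand}
\mu[(\X+\bE)e^{\B}]=\mu[\X]+D(\B)+o_\p(n^{-1/2}).
\end{equation}
\item[(c)] If moreover $F_n=F$, then $\mu[\X]+D(\B_n)=\mu[F]+n^{-1}\sum_i\chi(X_i)+o_\p(n^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:perm}
\begin{enumerate}
\item[(a)] If $\psi(\Z,\Z')=0$, then $NV(\Z,\Z')\le4\bar v/a$. Here $\bar v\le1$ is the largest value of $v[\cdot]$ among $\Z$, $\Z'$ and the pooled sample.
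\item[(b)] Suppose the empirical distributions of deterministic $\Z$ and $\Z'$ both converge weakly to $F$, which is not a point mass. Then $NU-\hat c=NV-c_F+o(1)$.
\item[(c)] If the rows of $\X$ and $\Y$ are independent draws from $F_n\Rightarrow F$, then $NV(\X,\Y)\Rightarrow\|G_0\|^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rigid}
For probability distributions, $\mu[H_n]\to\mu[H]$ if and only if $H_n\Rightarrow H$. Suppose that $F_n\Rightarrow F$ with $F$ admissible, that $\Q_n\in\opq$, and that $\mu[F_n\circ\Q_n]\to\mu[H]$. Then $\Q_n$ is bounded, and each of its limit points $\Q$ satisfies $F\circ\Q=H$.
\end{lemma}

\begin{lemma}\label{lem:cancel}
Let $d=2$. There is $c_0>0$, depending only on $\kappa$, such that
\[
\Big\|\sum_{j=1}^4w_j\nabla\Phi(y_j)u_j\Big\|\ge c_0\sum_{j=1}^4w_j
\]
for all $y_j\in\R^2$, $w_j\ge0$ and $u_j\in\{\mathbf e_+,-\mathbf e_-\}$.
\end{lemma}

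If $F_n\Rightarrow F$ in Lemma \ref{lem:noise}, the empirical distribution of $\X+\bE$ converges to $F$ in probability. We apply the deterministic lemmas in the usual way, along subsequences on which such convergences hold almost surely.

\subsection{Proofs of Theorems \ref{thm:limit} and \ref{thm:one}}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Write $\mu=\mu[F]$ and $\eta_n=N^{-1/2}$. By Lemma \ref{lem:frame} and the central limit theorem in $\mathcal H$,
\[
\mu[\xhat]=(\mu+\eta_ng_n)\cdot\W_n,\quad \mu[\yhat]=(\mu+\eta_nh_n)\cdot\W_n',\quad
(g_n,h_n)\Rightarrow(\sqrt\rho\,G,\sqrt{1-\rho}\,G').
\]
The factors $\W_n,\W_n'$ are absorbed by the minimum over $\K$. We claim that for deterministic $g_n\to g$ and $h_n\to h$,
\begin{equation}\label{eq:orbit}
\eta_n^{-1}\min_{\W\in\K}\|(\mu+\eta_ng_n)\cdot\W-\mu-\eta_nh_n\|\ \longrightarrow\ \min_{\W\in\mathcal S}\mathrm{dist}(g\cdot\W-h,\mathcal T).
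\end{equation}
For the upper bound take $\W=\W_0e^{\eta_n\B}$, with $\W_0\in\mathcal S$ and $\B$ in the Lie algebra $\mathfrak k$ of $\K$. The scaled norm converges to $\|g\cdot\W_0-h+D(\B)\|$.

For the lower bound, pass to a subsequence along which the minimizers $\mathbf O_n$ converge to some $\W_0$. Since $\|\mu\cdot\mathbf O_n-\mu\|=O(\eta_n)$, we have $\W_0\in\mathcal S$. Split $\mathfrak k=\mathfrak s\oplus\mathfrak m$, where $\mathfrak s$ is the kernel of $D$ in $\mathfrak k$. For $\mathbf C\in\mathfrak s$, the derivative of $\mu\cdot e^{t\mathbf C}$ is $D(\mathbf C)\cdot e^{t\mathbf C}=0$, so $e^{\mathbf C}$ fixes $\mu$. By the inverse function theorem, $\mathbf O_n=\W_0e^{\mathbf C_n}e^{\mathbf C_n'}$ with $\mathbf C_n\in\mathfrak s$ and $\mathbf C'_n\in\mathfrak m$ both tending to zero. Then
\[
\mu\cdot\mathbf O_n-\mu=D(\mathbf C_n')+O(\|\mathbf C_n'\|^2).
\]
As $D$ is injective on $\mathfrak m$, this forces $\mathbf C_n'=O(\eta_n)$. The scaled norm is therefore $\|g\cdot\W_0-h+D(\mathbf C_n'/\eta_n)\|+o(1)$, which proves \eqref{eq:orbit}.

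Let $V_{\min}=\min_{\W\in\K}V(\xhat\W,\yhat)$. The extended continuous mapping theorem gives $NV_{\min}\Rightarrow L$. By \eqref{eq:UV}, $N(V-U)$ does not depend on $\W$ and tends to $v[F]$. This proves the limit law.

Now take any alignment, and multiply both samples by $\W_n'^\top$, so that the second converges to $F$. On the event of acceptance, Lemma \ref{lem:perm}(a) gives $V\to0$, so the first converges to $F$ as well. By Lemma \ref{lem:perm}(b), acceptance implies $NV_{\min}\le NV\le c_F+o_\p(1)$. For a minimizing alignment $V\to0$ in probability regardless of the outcome, so rejection implies $NV_{\min}\ge c_F-o_\p(1)$. Both bounds follow from the portmanteau theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
The unit vector $\Phi(0)$ is fixed by every orthogonal matrix, and is therefore orthogonal to $\mathcal T$. Projecting onto it shows that $L$ is stochastically at least $s_F^2Z^2$, where $s_F^2=\mathrm{Var}\langle\chi(X),\Phi(0)\rangle$. Markov's inequality gives $c_F\le v[F]/a$. By Theorem \ref{thm:limit}, it suffices to make $s_F^2/v[F]$ arbitrarily large.

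Take $b=1/2$ in \eqref{eq:atoms}. Pairing the right side of \eqref{eq:diff} with $\Phi(0)$ gives
\[
J(t)=k(z_1)-k(z_2)-\frac{\xi}{4(1-t)}\partial_+k(z_1)+\frac{\zeta}{4t}\partial_-k(z_2).
\]
As $t\to0$, the first three terms are $O(t^{-1/4})$. Also $\partial_-k(z_2)\sim-\zeta\int\omega_1^2\varphi$, so the last term has exact order $\zeta^2/t\asymp t^{-1/2}$. Thus $|J(t)|\to\infty$.

Fix $t$ and let $\eta>0$ be small. Let the component of $X$ in the span of $\mathbf e_\pm$ be $\xi(\mathbf e_++\eta\mathbf e_-)$ with probability $t$, and $\zeta(\mathbf e_-+\eta\mathbf e_+)$ otherwise. For $1<l<d$, let the $l$th coordinate be $\pm l\eta$, with independent uniform signs. The law $F$ of $X$ is canonical because $t\xi^2=(1-t)\zeta^2$. Up to $O(\eta^2)$, its connection probabilities are $2\eta\xi^2$, $2\eta\zeta^2$ and $1/2$. So for small $\eta$ they lie in $(0,1)$, and the eigenvalues of $\Delta_F\ipq$ are distinct and nonzero.

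The function $y_j\partial_ik(y)+y_i\partial_jk(y)$ is odd in $y_i$ and in $y_j$. Hence only the term $(i,j)=(1,d)$ of \eqref{eq:chi} contributes to $\langle\chi,\Phi(0)\rangle$. That term is continuous at $\eta=0$. As $\eta\to0$ we obtain
\[
s_F^2\to t(1-t)J(t)^2,\qquad v[F]\to t(1-t)\|\Phi(z_1)-\Phi(z_2)\|^2\le4t(1-t).
\]
Choosing first $t$ and then $\eta$ small completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:half}}

We may assume $\eps<1/2$. By Lemma \ref{lem:noise}, the normalized embeddings are $(\X+\bE)\Q$ and $(\Y+\bE')\Q'$, where $\Q=\Q_0\hat\Q$ and $\Q'=\Q_0'\hat\Q'$ are independent.

Let $\bH_\lambda$ be the symmetric matrix with $\bH_\lambda\mathbf e_\pm=\lambda^{\pm1}\mathbf e_\pm$. Every element of $\mathbb O(1,1)$ is uniquely $\bH_\lambda\W$, with $\lambda>0$ and $\W$ in the finite group $\K$. Let $\lambda$ and $\lambda'$ be the parameters of $\Q$ and $\Q'$. They are unaffected by the alignment. An atom $z$ is embedded at distance $\ell_z(\lambda)=\|\bH_\lambda z\|$ from the origin. We write $[z]$ for the point mass at $z$.

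For $0<t\le1/3$ there is a constant $M(t)$ with the following property. Under any distribution equivalent to $t[\mathbf e_+]+(1-t)[\mathbf e_-]$, and for large $n$,
\begin{equation}\label{eq:tight}
\p\big(\ell_z(\lambda)\le M(t)\text{ for both atoms }z\big)\ge3/4.
\end{equation}
Indeed, the rows of $\X\Q_0$ have the lengths \eqref{eq:atoms}, with $b=1$ and the sample proportion in place of $t$. Moreover $\hat\Q$ is tight, and its law is the same under all these distributions.

\medskip\noindent\textbf{Step 1: a path of blockmodels.}
Let $\tau\in(0,1/4)$ and $\theta\in(0,1)$, to be chosen in Step 4. The class $\mathcal F$ is the following path, traversed in order:
\begin{align*}
\text{(I)}\quad&t[\mathbf e_+]+(1-t)[\mathbf e_-], &&t\text{ from }1/3\text{ down to }\tau;\\
\text{(II)}\quad&(\tau-t)[\mathbf e_+]+t[\theta\mathbf e_+]+(1-\tau)[\mathbf e_-], &&t\text{ from }0\text{ to }\tau;\\
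\text{(III)}\quad&\tau[\theta\mathbf e_+]+(1-\tau-t)[\mathbf e_-]+t[\theta^{-1}\mathbf e_-], &&t\text{ from }0\text{ to }1-\tau.
\end{align*}
All connection probabilities are $0$, $\theta$ or $1$, and $\mathcal F$ is regular. The end of (III) is the image of the end of (I) under $\bH_\theta$.

No element of $\mathbb O(1,1)$ other than the identity preserves a member of $\mathcal F$. Such an element permutes the four rays through $\pm\mathbf e_\pm$. The rays through $\mathbf e_+$ and $\mathbf e_-$ carry different positive masses, so it fixes both and is some $\bH_\lambda$. It preserves a finite subset of each ray, so $\lambda=1$.

Let $\pi=(\pi_z)$ be the vector of masses of the four atoms. Parametrize the path as $F_s$, where $s$ is Euclidean arc length of $(\sqrt{\pi_z})_z$. A leg on which two atoms share mass $w$ lies on a quarter circle of radius $\sqrt w$, so its length is at most $2\sqrt w$. Likewise, the part of (III) with $t\le\tau$ has length at most $2\sqrt\tau$. The total length is at most $6$. Put
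\[
\gamma(s)=\big(1-\max_z\pi_z(s)\big)^{1/2},\qquad w(s,\lambda)=\sum_z\pi_z(s)\ell_z(\lambda).
\]
Both functions are continuous, and $\sqrt\tau\le\gamma\le1$. For all $s$ and $\lambda$ we have $w(s,\lambda)\ge\tau\theta\lambda+1/(2\lambda)\ge w_0:=\sqrt{2\tau\theta}$.

\medskip\noindent\textbf{Step 2: acceptance forces the two normalizations to agree.}
Fix $M>1$. Write $\lambda\sim_s\lambda'$ if both numbers lie outside $[1/M,M]$, or if
\begin{equation}\label{eq:close}
|\log\lambda-\log\lambda'|\le\frac{C_1\gamma(s)}{w(s,\lambda')\sqrt n}.
\end{equation}
We claim that there is $C_1$, depending only on $\kappa,a,\rho,\eps$, such that for all large $n$,
\begin{equation}\label{eq:claim}
\sup_s\ \p_{F_s}(\text{the test accepts and }\lambda\not\sim_s\lambda')\le\eps/2.
\end{equation}
How large $n$ must be may depend on $\tau$, $\theta$ and $M$, but $C_1$ does not.

It suffices to bound the upper limit of this probability by $\eps/4$ along each convergent sequence $s_n\to s$. Write $\gamma=\gamma(s_n)$, and let $\hat\pi,\hat\pi'$ be the sample block proportions. Each difference $\hat\pi_z-\hat\pi'_z$ has mean zero and variance $\pi_z(1-\pi_z)/N\le\gamma^2/N$. So, outside an event of probability at most $\eps/4$,
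\begin{equation}\label{eq:props}
\|\hat\pi-\hat\pi'\|_1\le\frac{16\gamma}{\eps\sqrt N}.
\end{equation}

Work on the event that the test accepts and that one of $\lambda,\lambda'$ lies in $[1/M,M]$. Then $V\to0$ by Lemma \ref{lem:perm}(a), and one of $\Q\hat\W$ and $\Q'$ is bounded. By Lemma \ref{lem:rigid} so is the other, and since $F_s$ has no symmetries, $\Q\hat\W-\Q'=o_\p(1)$. After multiplying both samples by a common element of $\K$, we may therefore assume that
\[
\Q\hat\W=\bH_\lambda,\qquad \Q'=\bH_{\lambda'},\qquad h:=\log(\lambda/\lambda')=o_\p(1).
\]

A distribution with an atom of mass $1-\gamma^2$ has $v[\cdot]\le4\gamma^2$. Both samples are asymptotically close to the same such distribution, so $\bar v\le4\gamma^2+o_\p(1)$. Lemma \ref{lem:perm}(a) now gives the sharper bound
\begin{equation}\label{eq:upper}
\sqrt{NV}\le4\gamma/\sqrt a+o_\p(1).
\end{equation}

For a lower bound, apply Taylor's theorem and Lemma \ref{lem:noise}, with $g$ the indicator of an atom. Uniformly for $\lambda$ in compact subsets of $(0,\infty)$,
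\[
\mu[(\X+\bE)\bH_\lambda]=\sum_z\hat\pi_z\Phi(\bH_\lambda z)+o_\p(n^{-1/2}),
\]
and likewise for the second graph. The derivative of $\bH_\lambda z$ in $\log\lambda$ is $\ell_z\mathbf e_+$ or $-\ell_z\mathbf e_-$, according to the ray that contains $z$. Hence Lemma \ref{lem:cancel} yields
\begin{align*}
\sqrt V&\ge\Big\|\sum_z\hat\pi_z\big(\Phi(\bH_\lambda z)-\Phi(\bH_{\lambda'}z)\big)\Big\|-\|\hat\pi-\hat\pi'\|_1-o_\p(n^{-1/2})\\
&\ge|h|\big(c_0w(s_n,\lambda')-o_\p(1)\big)-\|\hat\pi-\hat\pi'\|_1-o_\p(n^{-1/2}).
\end{align*}
Combine this with \eqref{eq:props} and \eqref{eq:upper}. The $o_\p$ terms are negligible because $\gamma\ge\sqrt\tau$ and $w\ge w_0$, and $N/n\to\rho$. We obtain \eqref{eq:close} with $C_1=2(4/\sqrt a+16/\eps)/(c_0\sqrt\rho)$, which proves \eqref{eq:claim}.

\medskip\noindent\textbf{Step 3: a speed limit.}
Suppose the conclusion of the theorem fails for $\mathcal F$. Then for infinitely many $n$ the test accepts with probability at least $1/2+\eps$ under every $F_s$. We consider only large $n$ of this kind. By \eqref{eq:claim} and the independence of $\lambda$ and $\lambda'$, for each $s$ there is a number $\lambda_s$ such that
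\[
\p_{F_s}(\lambda\in J_s)\ge\frac{1+\eps}2,\qquad J_s=\{x>0:x\sim_s\lambda_s\}.
\]

Choose equally spaced points $s_0<s_1<\cdots$ that include both ends of the path, with spacing between $\eps/(4\sqrt n)$ and $\eps/(2\sqrt n)$. Abbreviate $\lambda_i=\lambda_{s_i}$ and $J_i=J_{s_i}$. By the Hellinger bound for product measures, the laws of $\X$ at consecutive points are within total variation distance
\[
\sqrt n\,\big\|\sqrt{\pi(s_i)}-\sqrt{\pi(s_{i+1})}\big\|\le\eps/2.
\]
The conditional law of $\lambda$ given $\X$ does not depend on $s$. So under $F_{s_i}$ the set $J_{i+1}$ has probability at least $1/2$, and $J_i$ has probability greater than $1/2$. The two sets therefore intersect.

Let $r_n=C_1/(w_0\sqrt n)$, which bounds the right side of \eqref{eq:close}, and choose $M$ so that
\[
\log M=\log M(1/3)+48C_1/(\eps w_0)+2 .
\]
By \eqref{eq:tight}, $J_0$ meets $[1/M(1/3),M(1/3)]$. Hence $|\log\lambda_0|\le\log M(1/3)+r_n$.

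Suppose that $|\log\lambda_i|\le\log M-1$. Then $J_i$ is the short interval given by \eqref{eq:close}, and it lies in $[1/M,M]$. A point of $J_i\cap J_{i+1}$ thus satisfies \eqref{eq:close} for both centers, which gives
\begin{equation}\label{eq:steps}
|\log\lambda_{i+1}-\log\lambda_i|\le\frac{C_1}{\sqrt n}\Big(\frac{\gamma(s_i)}{w(s_i,\lambda_i)}+\frac{\gamma(s_{i+1})}{w(s_{i+1},\lambda_{i+1})}\Big)\le2r_n .
\end{equation}
There are at most $24\sqrt n/\eps$ steps, so these increments add up to at most $48C_1/(\eps w_0)$. By induction, the supposition and \eqref{eq:steps} hold along the whole path.

The piecewise linear interpolants of $\log\lambda_i$ are bounded and Lipschitz, uniformly in $n$. Let $\log\bar\lambda(s)$ be a uniform limit along a subsequence. Summing \eqref{eq:steps} and passing to the limit gives $|(\log\bar\lambda)'(s)|\le C_0\gamma(s)/w(s,\bar\lambda(s))$ almost everywhere, where $C_0=8C_1/\eps$. Each $\ell_z$ is proportional to $\lambda$ or to $1/\lambda$, and $\pi_z\ell_z\le w$. So for every atom $z$,
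\begin{equation}\label{eq:speed}
\pi_z(s)\,\Big|\frac{d}{ds}\ell_z(\bar\lambda(s))\Big|\le C_0\gamma(s)\qquad\text{for almost every }s.
\end{equation}
The first and last intervals $J_i$ meet the sets in \eqref{eq:tight}, for $t=1/3$ and $t=\tau$ respectively. Therefore
\begin{equation}\label{eq:ends}
\bar\lambda\le M(1/3)\ \text{ at the start},\qquad 1/(\theta\bar\lambda)\le M(\tau)\ \text{ at the end}.
\end{equation}

\medskip\noindent\textbf{Step 4: the speed limit cannot be obeyed.}
Let $C_2=M(1/3)+2C_0$. Neither $C_0$ nor $C_2$ depends on $\tau$ or $\theta$, and $M(\tau)$ does not depend on $\theta$. So we may choose first $\tau$ and then $\theta$ such that
\begin{equation}\label{eq:choice}
\sqrt\tau/C_2-10C_0\tau\ge\tau,\qquad \tau/\theta>M(\tau)+2C_0/\tau .
\end{equation}
We apply \eqref{eq:speed} four times.
\begin{enumerate}
\item On (I), the atom $\mathbf e_+$ has mass $t\ge\tau$, and $\gamma=\sqrt t$. So $|\bar\lambda'|\le C_0/\sqrt\tau$ over a length of at most $2$. By \eqref{eq:ends}, the leg ends with $\bar\lambda\le C_2/\sqrt\tau$, that is, $1/\bar\lambda\ge\sqrt\tau/C_2$.
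\item On (II), the atom $\mathbf e_-$ has mass at least $1/2$, $\gamma=\sqrt\tau$, and the length is at most $2\sqrt\tau$. So $1/\bar\lambda$ changes by at most $4C_0\tau$.
\item On the part of (III) with $t\le\tau$, the atom $\mathbf e_-$ has mass at least $1/2$, $\gamma\le\sqrt{2\tau}$, and the length is at most $2\sqrt\tau$. So $1/\bar\lambda$ changes by at most $6C_0\tau$. By \eqref{eq:choice}, we now have $1/(\theta\bar\lambda)\ge\tau/\theta$.
\item On the rest of (III), the atom $\theta^{-1}\mathbf e_-$ has mass at least $\tau$, and the length is at most $2$. So $1/(\theta\bar\lambda)$ changes by at most $2C_0/\tau$.
\end{enumerate}
By \eqref{eq:choice}, the path ends with $1/(\theta\bar\lambda)>M(\tau)$. This contradicts \eqref{eq:ends}. \qed

\subsection{Proof of Theorem \ref{thm:repair}}

By compactness it suffices to consider null distributions $F_n\Rightarrow F$ in $\mathcal F$. Apply a fixed element of $\opq$ to make $F$ canonical. Then use Lemma \ref{lem:frame}(a) to make each $\Delta_{F_n}$ block diagonal, by a transformation that tends to the identity. Neither operation changes the laws of the graphs.

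By Lemma \ref{lem:frame}(b), $\yhat=(\Y+\bE')e^{\B_n'}\W_n'$. Consider the candidate $\Q=\Q_0^{-1}e^{\B_n'}\W_n'$, and apply \eqref{eq:expand} to both graphs with the same matrix $\B_n'$. The terms $D(\B_n')$ cancel, so
\[
\sqrt{NV(\xhat\Q_*,\yhat)}\le\sqrt{NV(\X,\Y)}+o_\p(1).
\]
By Lemma \ref{lem:perm}(c), the right side converges in law to $\|G_0\|$. In particular, after multiplication by $\W_n'^\top$, both samples converge to $F$. Lemma \ref{lem:perm}(b) then bounds the upper limit of the rejection probability by $\p(\|G_0\|^2\ge c_F)=a$.

Under a fixed alternative, suppose that the test accepts along a subsequence. Then $V\to0$ by Lemma \ref{lem:perm}(a). The matrix $\Q_0'$ is bounded with probability arbitrarily close to one, and then it has a limit point $\Q'$. Lemma \ref{lem:rigid} gives $F_X\circ\Q=F_Y\circ\Q'$ for some $\Q\in\opq$, contradicting $F_X\not\simeq F_Y$. \qed

\subsection{Proofs of Auxiliary Lemmas}\label{sec:aux}

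\begin{proof}[Proof of Lemma \ref{lem:noise}]
Put $\bM=\A/(n\alpha_n)$, $\bM_0=\X\ipq\X^\top/n=\U\Lambda\U^\top$ and $\bN=\bM-\bM_0$. Let $r=1/(n\alpha_n)$, so that $r=o(n^{-1/2})$. With probability tending to one, the eigenvalues of $\X^\top\X/n$ lie in a fixed compact subinterval of $(0,\infty)$. So then do the moduli of the $d$ nonzero eigenvalues of $\bM_0$, of which $p$ are positive. It follows that $\tilde\X:=\sqrt n\,\U|\Lambda|^{1/2}=\X\Q_1$, where $\Q_1\in\opq$ and its inverse are bounded.

Theorem 5.2 of \citet{lei} states that a graph with independent edges, each of probability at most $\alpha_n$ with $n\alpha_n\ge\log n$, satisfies $\|\A-\E\A\|\le C\sqrt{n\alpha_n}$ with probability at least $1-1/n$. Apply this given $\X$. The diagonal of $\bM_0$ is $O(1/n)$, so $\|\bN\|^2=O_\p(r)$.

For bounded $g$ and bounded real $g'$, the sum $n^{-1}\sum_{i,j}\bN_{ij}g(X_i)g'(X_j)$ has conditional mean $O(1/n)$ and conditional variance $O(1/(n^2\alpha_n))$. Hence
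\begin{equation}\label{eq:bilinear}
\frac1n\sum_{i,j}\bN_{ij}g(X_i)g'(X_j)=O_\p(r),\qquad\text{and in particular}\qquad\|\U^\top\bN\U\|=O_\p(r).
\end{equation}

Let $(\U_+,\Lambda_+)$ and $(\hat\U_+,\hat\Lambda_+)$ be the top $p$ eigenpairs of $\bM_0$ and $\bM$. By Weyl's inequality, with probability tending to one, a fixed circle in the right half-plane encloses exactly these eigenvalues and stays a fixed distance from both spectra. On this circle $\mathbf R=(z-\bM_0)^{-1}$ satisfies
\[
(z-\bM)^{-1}=\mathbf R+\mathbf R\bN\mathbf R+O_\p(r),\quad
\mathbf R\U_+=\U_+(z-\Lambda_+)^{-1},\quad
\mathbf R\bN\U_+=z^{-1}\bN\U_++O_\p(r),
\]
the last by \eqref{eq:bilinear}. Therefore
\[
\hat\U_+\hat\Lambda_+^{1/2}\hat\U_+^\top\U_+=\frac1{2\pi i}\oint z^{1/2}(z-\bM)^{-1}\U_+\,dz=\U_+\Lambda_+^{1/2}+\bN\U_+\Lambda_+^{-1/2}+O_\p(r).
\]
By the Davis--Kahan theorem, the singular values of $\hat\U_+^\top\U_+$ are $1-O_\p(r)$. So this matrix may be replaced by its orthogonal polar factor.

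Repeating the argument for $-\bM$ gives $\W\in\K$ with
\[
\xhat\W=\tilde\X+\bN\tilde\X\Lambda^{-1}+\mathbf R_1,\qquad\|\mathbf R_1\|_F=O_\p(r\sqrt n).
\]
Set $\Q_0=\Q_1\W^\top$, or $\Q_0=\mathbf I$ when this construction is undefined. Then $\bE=(\bN\tilde\X\Lambda^{-1}+\mathbf R_1)\Q_1^{-1}$, so $\|\bE\|_F^2/n=O_\p(r)$. The weighted sum in the lemma is $O_\p(r)$, by \eqref{eq:bilinear} for the first term of $\bE$ and by Cauchy--Schwarz for the second. Finally, $\Q_0^\top\X^\top\X\Q_0=n\W|\Lambda|\W^\top$ is block diagonal.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frame}]
Let $\B$ be symmetric with zero diagonal blocks. It anticommutes with $\ipq$, so $e^{\B}\in\opq$. For $i\le p<j$, the derivative of $(e^{\B}\bS e^{\B})_{ij}$ in $\B$ at $(0,\Delta_F)$ is $(\delta_i+\delta_j)\B_{ij}$. The implicit function theorem gives (a), together with
\[
\B(\bS)_{ij}=-\frac{\bS_{ij}}{\delta_i+\delta_j}+O(\|\bS-\Delta_F\|^2),\qquad i\le p<j.
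\]
Take $\bS=\X^\top\X/n$ and $\B_n=\B(\bS)$. Then $\B_n=\B(\bS)-\B(\Delta_{F_n})=O_\p(n^{-1/2})$, and the last display gives (c).

Put $\W_n=e^{-\B_n}\Q_0\in\opq$. By Lemma \ref{lem:noise}, $\W_n^\top\bS_1\W_n=\bS_2$ for positive definite block diagonal matrices $\bS_1,\bS_2$. Equivalently, $\W_n^{-1}(\ipq\bS_1)\W_n=\ipq\bS_2$. For both $\ipq\bS_1$ and $\ipq\bS_2$, the positive and negative spectral subspaces are spanned by the first $p$ and the last $q$ coordinates. So $\W_n$ is block diagonal, and hence lies in $\K$.

Finally, expanding $\Phi$ about each $X_i$ gives
\[
\mu[(\X+\bE)e^{\B}]=\mu[\X]+\frac1n\sum_i\nabla\Phi(X_i)(E_i+\B^\top X_i)+O\big(\|\bE\|_F^2/n+\|\B\|^2\big),
\]
where $E_i$ is the $i$th row of $\bE$. Lemma \ref{lem:noise} and the law of large numbers give \eqref{eq:expand}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:perm}]
Let $\Xi$ be $\sqrt N$ times the difference of the two mean embeddings under a random split. It has mean zero, and its covariance is $(n+m)/(n+m-1)$ times the pooled covariance of $\Phi$. Since $U\le V$, Markov's inequality gives $\hat c\le2\bar v/a$. By \eqref{eq:UV}, $N(V-U)\le2\bar v$. This proves (a).

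In (b), the finite-dimensional projections of $\Xi$ converge to those of $G_0$. This is the central limit theorem for sampling without replacement from a bounded population \citep{hajek}. Let $P_j$ project off the first $j$ vectors of an orthonormal basis of $\mathcal H$. Then $\E\|P_j\Xi\|^2\to\E\|P_jG_0\|^2$, and this limit vanishes as $j\to\infty$. Hence $\Xi\Rightarrow G_0$. The same argument with Lindeberg's theorem proves (c).

For both the given split and a random split, $N(V-U)\to v[F]$. The variable $\|G_0\|^2$ is a nonzero weighted sum of independent $\chi_1^2$ variables, so its distribution function is continuous and strictly increasing on $[0,\infty)$. Thus $\hat c\to c_F-v[F]$, which proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
The element $\mu[H]$ is the characteristic function of $H$. Weak convergence gives convergence in $L^2(\varphi)$ by dominated convergence. Conversely, since $\varphi>0$, convergence in $L^2(\varphi)$ of these bounded functions gives convergence in $L^1$ of every cube. The truncation inequality for characteristic functions then gives tightness, and every weak limit must be $H$.

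For the second assertion, suppose that $\|\Q_n\|\to\infty$ and $\Q_n/\|\Q_n\|\to\mathbf L\ne0$ along a subsequence. Tightness of $F_n\circ\Q_n$ forces $\mathbf L^\top X=0$ almost surely under $F$. This is impossible because $\Delta_F$ is nonsingular. So $\Q_n$ is bounded, and its limit points are identified by continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cancel}]
Otherwise there is a sequence of configurations with $\sum_jw_j=1$ whose norms tend to zero. Pass to a subsequence on which the $u_j$ are constant, the $w_j$ converge, and each difference $y_j-y_l$ either converges or tends to infinity in norm. Group together the indices whose differences converge. By the Riemann--Lebesgue lemma, the contributions of different groups are asymptotically orthogonal.

Take a group with positive limiting weight. Translate it, which does not change its norm, so that its points converge. Its squared norm tends to
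\[
\int\Big|\sum_jw_j(\omega^\top u_j)e^{i\omega^\top y_j}\Big|^2\varphi(\omega)\,d\omega,
\]
evaluated at the limiting weights and points. Exponentials with distinct frequencies are linearly independent over the polynomials. A nontrivial nonnegative combination of $\mathbf e_+$ and $-\mathbf e_-$ is nonzero. So the integral is positive, which is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agterberg et~al.(2020a)]{atp}
J.~Agterberg, M.~Tang, and C.~E. Priebe. Nonparametric two-sample hypothesis testing for low-rank random graphs of differing sizes. arXiv:2012.09828, 2020.

\bibitem[Agterberg et~al.(2020b)]{twosources}
J.~Agterberg, M.~Tang, and C.~E. Priebe. On two distinct sources of nonidentifiability in latent position random graph models. arXiv:2003.14250, 2020.

\bibitem[Alyakin et~al.(2020)]{alyakin}
A.~A. Alyakin, J.~Agterberg, H.~S. Helm, and C.~E. Priebe. Correcting a nonparametric two-sample graph hypothesis test for graphs with different numbers of vertices. arXiv:2008.09434, 2020.

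\bibitem[Chase et~al.(2023)]{chase}
Z.~Chase, S.~Moran, and A.~Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.

\bibitem[Dan(2026)]{dan}
S.~Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503, 2026.

\bibitem[de~Wet and Randles(1987)]{dewet}
T.~de~Wet and R.~H. Randles. On the effect of substituting parameter estimators in limiting $\chi^2$ $U$ and $V$ statistics. \emph{Annals of Statistics}, 15:398--412, 1987.

\bibitem[Dixon et~al.(2023)]{dixon}
P.~Dixon, A.~Pavan, J.~Vander~Woude, and N.~V. Vinodchandran. List and certificate complexities in replicable learning. In \emph{NeurIPS}, 2023.

\bibitem[Durbin(1973)]{durbin}
J.~Durbin. Weak convergence of the sample distribution function when parameters are estimated. \emph{Annals of Statistics}, 1:279--290, 1973.

\bibitem[Dym et~al.(2024)]{dym}
N.~Dym, H.~Lawrence, and J.~W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In \emph{ICML}, 2024.

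\bibitem[Gretton et~al.(2012)]{gretton}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem[H\'ajek(1960)]{hajek}
J.~H\'ajek. Limiting distributions in simple random sampling from a finite population. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 5:361--374, 1960.

\bibitem[Lei and Rinaldo(2015)]{lei}
J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics}, 43:215--237, 2015.

\bibitem[Nguen et~al.(2024)]{nguen}
C.~K. Nguen, O.~H. Madrid~Padilla, and A.~A. Amini. Network two-sample test for block models. arXiv:2406.06014, 2024.

\bibitem[Rubin-Delanchy et~al.(2022)]{rubin}
P.~Rubin-Delanchy, J.~Cape, M.~Tang, and C.~E. Priebe. A statistical interpretation of spectral embedding: the generalised random dot product graph. \emph{Journal of the Royal Statistical Society, Series B}, 84:1446--1473, 2022.

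\bibitem[Tang et~al.(2017)]{tang}
M.~Tang, A.~Athreya, D.~L. Sussman, V.~Lyzinski, and C.~E. Priebe. A nonparametric two-sample hypothesis testing problem for random graphs. \emph{Bernoulli}, 23:1599--1630, 2017.

\end{thebibliography}
\end{document}
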